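# On Approximability of Monotone Constraints over Ordered Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of satisfying as many constraints as possible when the variables are numbers written in binary. Every constraint involves at most $k$ variables and is monotone, in one direction or the other, in each of them. Examples are sparse systems of linear inequalities and the Restricted Maximum Acyclic Subgraph problem of Khandekar, Kimbrel, Makarychev and Sviridenko.

We extend Raghavendra's theorem from domains of constant size to this setting. Fix $k$, and suppose that an optimal solution lies on an efficiently indexed grid, which may be exponentially large. Assuming the Unique Games Conjecture (UGC), a single polynomial time algorithm then gives the best possible estimate of the optimum, up to an additive $\varepsilon$, for every class of such constraints. For classes closed under order-preserving relabeling, we also find an assignment with the best possible approximation ratio, up to $\varepsilon$.

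For the class of all monotone constraints of arity $k$, we give an $O(2^k/k^{1/3})$-approximation. Under the UGC this is optimal up to a factor $O(\log^{2/3}k)$. For Restricted Maximum Acyclic Subgraph with arbitrary position sets, we give a $(\rho^*+\varepsilon)$-approximation and prove hardness within $\rho^*-\varepsilon$ under the UGC. We show that $2\le\rho^*\le 2.339$, but do not determine this constant.

## 1 Introduction

The unknowns in pricing and scheduling problems are numbers, and most requirements placed on them are one-sided. A buyer makes a purchase if her items are cheap enough. A job can run if its predecessor starts early enough. Once such a requirement holds, it continues to hold when any of its numbers moves further in the favorable direction. Different requirements pull the same number in different directions, so usually they cannot all be met.

Formally, we are given variables $x_v$ ranging over sets $D_v\subseteq\mathbb R$, and constraints $e$ with weights $w_e$. Each constraint has a payoff $f_e$ that is nondecreasing in some of its arguments and nonincreasing in the others. The goal is to maximize
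$$\sum_e w_e\,f_e(x_{v_1},\dots,x_{v_k}).$$

For domains of constant size, Raghavendra [20] proved that one semidefinite program (SDP) is optimal for every class of constraints, assuming the UGC [16]. Khandekar, Kimbrel, Makarychev and Sviridenko [15] deduced that exponentially large budgets do not make Graph Pricing harder to approximate. Their argument needs the fact that prices can be rounded to a short list of values. Such rounding fails already for constraints $x_v-x_u\ge d$, which an arbitrarily small perturbation can destroy. With exponentially many values, the SDP cannot even be written down.

We show that the principle found in [15] holds without this rounding step. Monotonicity is enough.

### 1.1 Related work

The Restricted Maximum Acyclic Subgraph problem (RMAS) was introduced in [15] as a step toward the hardness of Graph Pricing. Lee [17] later settled Graph Pricing under the UGC, but RMAS remained open. We use the formulation of [8, 14]. Each vertex of a weighted digraph has a finite set of allowed integer positions, and we maximize the weight of the arcs that point strictly forward. The version in [15] is the special case in which the sets share the position $0$ and are otherwise disjoint. Grandoni, Kociumaka and Włodarczyk [8] gave a $2\sqrt2$-approximation. Kenkre, Pandit, Purohit and Saket [14] improved the ratio to $4\sqrt2/(\sqrt2+1)=2.343\ldots$. Hardness within $2-\varepsilon$ under the UGC follows from the theorem of Guruswami, Manokaran and Raghavendra [10] on Maximum Acyclic Subgraph.

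General tight results for unbounded domains are known for ordering constraints [9] and phylogenetic constraints [6]. These constraints contain no numerical data, and a suitable random assignment is optimal. Amaldi and Kann [1] studied the problem of satisfying as many linear inequalities as possible.

For Boolean constraints of arity $k$, the optimal ratio is $\Theta(2^k/k)$, by results of Charikar, Makarychev and Makarychev [5] and Chan [4]. The same holds for conjunctions, which are monotone. For monotone constraints over arbitrary ordered domains, we know of two earlier bounds. Choosing an extreme value at random for each variable gives ratio $2^k$. Applying [9] to the constraint "the first $k/2$ variables precede the others" gives hardness $\Omega(2^k/\sqrt k)$.

A proof of the UGC has recently been announced [19]. We keep the conjecture as an explicit hypothesis of our hardness results.

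### 1.2 Our results and techniques

Throughout, the arity $k$ is fixed, and an optimal solution is assumed to lie on an efficiently indexed grid. This holds for bounded integer variables and for linear inequalities over the reals (see Section 2).

We first give a polynomial time algorithm that computes, for each instance $I$, a number $c\ge OPT_I-\varepsilon$. Under the UGC, it is NP-hard to distinguish optimum at least $c-\varepsilon$ from optimum at most $OPT_I+\varepsilon$, even on instances that use only the payoff functions of $I$ (Lemma 2.2 and Theorem 3.5). Hence every gap problem for monotone constraints is either in P, or becomes NP-hard on finitely many payoff functions once the gap is narrowed by $\varepsilon$ at each end (Corollary 3.6). We prove this for a wider class of *semimonotone* payoffs. It includes all payoffs on a domain of constant size, and the normalized revenue from a single-minded buyer.

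Consequently, under the UGC every class of monotone $0/1$ constraints has a sharp threshold for estimating the optimum. If the class is closed under order-preserving relabeling, we can also find an assignment that comes within $\varepsilon$ of the threshold (Theorem 3.7).

Next we locate the threshold for the class of all monotone constraints of arity $k$. We give an $O(2^k/k^{1/3})$-approximation, and prove hardness $\Omega(2^k/(k^{1/3}\log^{2/3}k))$ under the UGC (Theorems 3.9 and 3.10). Thus neither earlier bound is tight, and ordered domains behave differently from Boolean ones.

Finally, we show that RMAS is as hard as the most general problem with two-variable constraints of opposite signs. This yields an algorithm for RMAS that is optimal under the UGC, up to $\varepsilon$. Difference constraints on bounded variables have the same threshold (Appendix B). The matching hardness is for arbitrary position sets, and we do not claim it for the special case with a common position $0$.

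The algorithm solves an SDP whose labels are intervals, and lets each constraint use the endpoints it likes best. It repeatedly bisects the intervals that receive noticeable probability. In the average of all the solutions, every interval is short, on average, when measured in quantiles. So the relaxation cheats only by letting each constraint shift its variables by a tiny quantile.

The reduction turns this cheating into hardness. A test shifts its queries in the favorable directions, at a random scale. Honest assignments benefit at every scale. An assignment without influential coordinates can sense the direction of the shift at only a bounded number of scales. This bound does not depend on the domains.

The form of the test and its Gaussian rounding come from [20]. Random scales, bucketing of an ordering, and influences of intervals come from [9, 10]. Other borrowed ideas are credited where they are used.

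## 2 Preliminaries

An instance $I$ has a set $V$ of variables with domains $D_v\subseteq\mathbb R$. Each constraint $e$ has a weight $w_e\ge0$, a tuple $(v_1,\dots,v_k)$ of distinct variables, and a payoff $f_e:\prod_iD_{v_i}\to[0,1]$. The weights sum to $1$. Shorter constraints are padded with dummy variables. We write $OPT_I$ for the optimal value.

Each constraint also has *signs* $\sigma_1,\dots,\sigma_k\in\{\pm1\}$. We say that $x'$ is *at least as favorable* as $x$ if $\sigma_ix_i'\ge\sigma_ix_i$ for all $i$. A function is *monotone* if it does not decrease under such moves. A payoff $f$ is *$\Delta$-semimonotone* if $f+\sum_i\sigma_ig_i$ is monotone for some nondecreasing functions $g_i:D_{v_i}\to[0,\Delta]$. Equivalently, whenever $x'$ is at least as favorable as $x$,
$$f(x')\ge f(x)-\sum_i|g_i(x_i')-g_i(x_i)|.\tag{1}$$

Monotone payoffs have $\Delta=0$. Every payoff on $\{0,\dots,d\}^k$ is $d$-semimonotone, with $g_i(x)=x$. The revenue from a buyer with budget $B$, divided by $B$, is $1$-semimonotone on nonnegative prices: take $\sigma_i=-1$ and $g_i(x)=\min(x/B,1)$. All payoffs below are $\Delta$-semimonotone, and $k$ and $\Delta$ are constants.

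We assume that the signs are given and that $f_e$ and its functions $g_i$ can be evaluated in polynomial time. We also assume that each variable has a *grid*. This is a nondecreasing, polynomial time computable map $\{0,\dots,2^b-1\}\to D_v$, with $b$ polynomial in the input size, such that some optimal assignment uses only grid values.

Bounded integer variables clearly have grids. So do systems of non-strict rational linear inequalities over closed intervals. Indeed, a feasible subsystem has a solution with numerators and denominators at most $B=2^{\mathrm{poly}}$. Take the multiples of $B^{-2}$ in $[-B,B]$, round each one down to a fraction with denominator at most $B$ using continued fractions, and clip it to the interval.

A *language* is any set of payoffs, together with their domains, whose instances meet these assumptions. As usual, we ignore the arbitrarily small error made in solving an SDP.

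We now define our relaxation. Give $\mathbb Z_q=\{0,\dots,q-1\}$ the uniform measure.

**Definition 2.1.** A *$q$-system* for $I$ consists of the following.

- For each variable $v$, labels $a_v(0)\le\dots\le a_v(q-1)$ in $D_v$, and a linear isometry $\iota_v$ from the real mean-zero functions on $\mathbb Z_q$ into a common Euclidean space.
- For each constraint $e$, a distribution $\mu_e$ of $(U_1,\dots,U_k)\in\mathbb Z_q^k$ with uniform marginals, such that $\mathbb E[\phi(U_i)\psi(U_j)]=\langle\iota_{v_i}\phi,\iota_{v_j}\psi\rangle$ for all $i\ne j$ and all mean-zero $\phi,\psi$.

Its *value* is $\sum_ew_ec_e$, where, with addition modulo $q$,
$$c_e=\mathbb E_{\mu_e}\,f_e\big(a_{v_1}(U_1+2\sigma_1),\dots,a_{v_k}(U_k+2\sigma_k)\big).$$

The shifts matter. The two constraints $x_u<x_v$ and $x_v<x_u$ over $\mathbb Z_q$ have optimum $1/2$. Taking $a_u(j)=a_v(j)=j$ and $U_1=U_2$ gives a $q$-system of value at least $1-4/q$.

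To compute a $q$-system we use *blocks*, which are dyadic intervals of grid indices. The *ends* $\ell\le r$ of a block are the grid values of its first and last index. For a tuple of blocks, let $x^+$ be the most favorable corner of the box $\prod_i[\ell_i,r_i]$, and put
$$f_e^+=f_e(x^+)+\sum_i\big(g_i(r_i)-g_i(\ell_i)\big).$$
By (1), $f_e^+$ is at least the maximum of $f_e$ on the box.

Given a partition of each grid into blocks, we use the standard SDP with blocks as labels. It has a distribution on blocks for each variable, a distribution on tuples of blocks with these marginals for each constraint, and a vector $\mathbf z_{v,J}$ for each block $J$ of $v$. Whenever $v=v'$, or $v$ and $v'$ occur in a common constraint, $\langle\mathbf z_{v,J},\mathbf z_{v',J'}\rangle$ must equal the probability that $v$ gets $J$ and $v'$ gets $J'$. The objective is $\sum_ew_e\mathbb Ef_e^+$.

**Input:** an instance $I$ and an integer $q\ge5$.
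**Output:** a $q$-system for $I$.

- Set $T=2bq^2$. Start with one block for each variable.
- Repeat $T$ times: solve the SDP, then bisect every block that has at least two indices and probability greater than $1/T$.
- Mix the $T$ solutions with equal weights. An outcome $\omega$ for $v$ is now a pair (round, block).
- Sort the outcomes for $v$ by their left ends. Assign them consecutive subintervals of $[0,1)$ whose lengths are their probabilities. Let $Q_v(z)$ be the left end of the outcome that owns $z$, and set $a_v(j)=Q_v(j/q)$.
- To sample from $\mu_e$, draw $(\omega_1,\dots,\omega_k)$ from the mixture. Draw each $Z_i$ independently and uniformly from the subinterval of $\omega_i$, and set $U_i=\lfloor qZ_i\rfloor$.

**Lemma 2.2.** *The algorithm runs in time polynomial in $q$ and the input size. It returns a $q$-system of value at least $OPT_I-9k(1+kΔ)/q$.*

*Proof.* Each round adds at most $T$ blocks per variable, so the running time is polynomial. Every SDP has value at least $OPT_I$, and so does the mixture. Its vectors $\mathbf z_{v,\omega}$ are obtained by placing the rounds in orthogonal spaces and scaling by $T^{-1/2}$.

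Each $Z_i$ is uniform, hence so is each $U_i$. For a function $\phi$ on $\mathbb Z_q$, let $\bar\phi(\omega)=\mathbb E[\phi(U)\mid\omega]$ and
$$\iota_v\phi=\Big(\sum_\omega\bar\phi(\omega)\mathbf z_{v,\omega}\Big)\oplus\big(\phi(U)-\bar\phi(\omega)\big).$$
The second summand lies in a copy of $L^2(\omega,U)$ reserved for $v$. This map is an isometry. It gives the required inner products because the $U_i$ are independent given the $\omega_i$.

Fix $v$ and a real $t$. If a block has $\ell\le t<r$, it contains the last index of value at most $t$, and also the next index. There are at most $b$ such dyadic blocks. Each has probability above $1/T$ in at most one round. So in the mixture
$$\Pr[\ell\le t<r]\le 2b/T=q^{-2}.\tag{2}$$

Suppose that $U\le q-3$ and $a_v(U+2)<r$. Then $\ell\le Q_v(z)<r$ for all $z\in[Z,Z+1/q]$. By (2), the expected measure of the set of all $z$ with this property is at most $q^{-2}$. Hence this event has probability at most $1/q$.

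Therefore, except with probability $5k/q$, all variables of a constraint satisfy $2\le U_i\le q-3$ and
$$a_{v_i}(U_i-2)\le\ell_i\le r_i\le a_{v_i}(U_i+2).$$
In that case (1) shows that the shifted payoff is at least
$$f_e^+-\sum_i\Big(g_i(a_{v_i}(U_i+2))-g_i(a_{v_i}(U_i-2))\Big).$$
By telescoping, each term of the sum contributes at most $4\Delta/q$ in expectation. Since $f_e^+\le1+k\Delta$, the lemma follows. □

We close this section with the results needed for the reduction. A *unique game* is a distribution on the edges $(u,y)$ of a bipartite graph, with a permutation $\pi_{uy}$ of $[R]$ on each edge. A labeling satisfies an edge if $\pi_{uy}$ maps the label of $u$ to the label of $y$. The UGC states that for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

For $\phi:\mathbb Z_q^R\to[0,1]$, let $\mathrm{Inf}_j^{\le d}(\phi)$ be the sum of $|\hat\phi(\xi)|^2$ over the $\xi$ that have $\xi_j\ne0$ and at most $d$ nonzero coordinates. These influences sum to at most $d$. The noise operator $\mathsf N$ resamples each coordinate independently with probability $\eta$.

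The first theorem is [18, Theorem 4.4] combined with Gaussian hypercontractivity. The second is the invariance principle of [18], in its multidimensional form [12].

**Theorem 2.3.** *For all $q$, $\eta\in(0,1)$ and $\kappa>0$ there are $d$ and $\tau>0$ with the following property. For every $R$, if $\phi:\mathbb Z_q^R\to[0,1]$ has $\mathrm{Inf}_j^{\le d}(\phi)\le\tau$ for all $j$, then $\|\mathsf N\phi\|_2^2\le(\mathbb E\phi)^{1+\eta/2}+\kappa$.*

**Theorem 2.4.** *Let $X$ be a finitely supported mean-zero random vector, and let $G$ be a mean-zero Gaussian vector with the same covariance. For all $n,d,C$ and $\kappa>0$ there is $\tau>0$ such that the following holds for every $R$. Let $P$ be an $n$-tuple of polynomials of degree at most $d$ in $R$ independent copies of $X$, where each monomial uses at most one variable from each copy. Suppose each polynomial has variance at most $1$ and all influences at most $\tau$. Then $|\mathbb E\Psi(P(X))-\mathbb E\Psi(P(G))|\le\kappa$ for every $C$-Lipschitz $\Psi:\mathbb R^n\to\mathbb R$.*

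## 3 Reduction from Unique Games

Until the end of Theorem 3.5, $O(\cdot)$ hides factors that depend only on $k$ and $\Delta$. Fix a small $\eta>0$ and set
$$\beta=\eta^{4/\eta},\qquad K=2/\beta+1,\qquad L=\lceil(16K/\eta^2)^2\rceil,\qquad q_0=2^{L+1}/\eta.$$
These numbers do not depend on any instance. Now fix an instance $I$ and a $q$-system for it, with $q\ge q_0$ and value $c$.

Given a unique game, we build an instance $I'$. Its variables are the triples $(y,v,z)$, where $y$ is a right vertex, $v\in V$ and $z\in\mathbb Z_q^R$. The domain of $(y,v,z)$ is $D_v$. The constraints are weighted according to the following experiment.

1. Draw a left vertex $u$ from its marginal distribution, and draw $k$ independent neighbors $y_1,\dots,y_k$.
2. Draw a constraint $e$ of $I$ according to the weights, and a uniform scale $h\in\{1,\dots,L\}$.
3. Draw $U_1,\dots,U_k\in\mathbb Z_q^R$ by sampling each of the $R$ coordinates independently from $\mu_e$.
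4. Set $z_i=U_i+\sigma_is_i$, where all coordinates of all $s_i$ are independent and uniform in $\{2^h,\dots,2^{h+1}-1\}$. Then resample each coordinate of each $z_i$ with probability $\eta$.
5. Apply $f_e$ to the variables $(y_i,v_i,\pi_{uy_i}z_i)$, where $(\pi z)_{\pi(j)}=z_j$.

Steps 2–4 involve only constantly many probabilities, which we may round to rationals with negligible error. So the reduction takes polynomial time.

Suppose that a labeling satisfies a $1-\zeta$ fraction of the game. Give $(y,v,z)$ the value $a_v(z_j)$, where $j$ is the label of $y$. Except with probability $k\zeta+2k\eta$, all $k$ edges are satisfied, and the relevant coordinates are neither resampled nor wrapped around by a shift of $2^{L+1}$. The values are then at least as favorable as those in Definition 2.1. By (1) and telescoping, the longer shifts lose at most $k\Delta2^{L+1}/q$ in expectation. Thus, for $\zeta\le\eta$,
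$$OPT_{I'}\ge c-O(\eta).\tag{3}$$

For the converse, fix an assignment of $I'$. Shrink each $D_v$ to the finite set of values taken by the copies of $v$. For an interval $A\subseteq D_v$, let $\phi_{y,v,A}(z)$ indicate that the value of $(y,v,z)$ lies in $A$. For a left vertex $u$, let
$$\phi_{u,v,A}(z)=\mathbb E_{y\mid u}\,\phi_{y,v,A}(\pi_{uy}z).$$
Call $u$ *quiet* if $\mathrm{Inf}_j^{\le d}(\phi_{u,v,A})\le\tau$ for all $j$, all $v$ and all intervals $A$. The constants $d$ and $\tau$ are chosen in Lemmas 3.2 and 3.4. They may depend on the $q$-system, but not on $R$.

Every distribution on $D_v$ has a *$\gamma$-partition*. By this we mean a partition into at most $2/\gamma+1$ intervals, each of which is a single point or has probability at most $\gamma$. To get one, take the quantiles at multiples of $\gamma$ and the gaps between them.

**Lemma 3.1.** *There is $\zeta>0$, independent of $R$, such that if the game has value at most $\zeta$, then $u$ is quiet with probability at least $1-\eta$.*

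*Proof.* For a right vertex $y$, list all $j$ such that $\mathrm{Inf}_j^{\le d}(\phi_{y,v,A})\ge\tau/2$ for some $v$ and some interval $A$. To bound the list, take a $(\tau/16)$-partition for the value of $(y,v,z)$ with $z$ uniform. Every interval $A$ differs from a union $A'$ of consecutive parts by probability at most $\tau/8$. The square root of an influence is a seminorm bounded by the $L^2$ norm. So a listed $j$ has influence at least $\tau/8$ on some $\phi_{y,v,A'}$. Hence the list has size at most $M=|V|(32/\tau+1)^2\cdot8d/\tau$.

Label each non-quiet $u$ by a coordinate $j$ that witnesses this, and label each $y$ by a random member of its list. By convexity, $\pi_{uy}(j)$ is listed for at least a $\tau/2$ fraction of the neighbors of $u$. So the game has value at least $\Pr[u\text{ is not quiet}]\cdot\tau/(2M)$. □

Fix a quiet $u$. For each $v$, take a $\beta$-partition for the distribution $A\mapsto\mathbb E\phi_{u,v,A}$, and call its parts *buckets*. Let $B_h^\pm\phi(U)=\mathbb E_s\phi(U\pm s)$, with $s$ as in step 4. Define probability vectors, indexed by the buckets $A$ of $v$, by
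$$P^\pm_{v,h}(U)=\big(B_h^\pm\mathsf N\phi_{u,v,A}(U)\big)_A.$$
Given $u,e,h$ and $U_1,\dots,U_k$, the $k$ queried values are independent. The bucket of the $i$th value has distribution $P^{\sigma_i}_{v_i,h}(U_i)$. Let $\bar f_e$ be the minimum of $f_e$ on a product of buckets, extended multilinearly to probability vectors.

**Lemma 3.2.** *If $d$ is large enough and $\tau$ is small enough, the expected payoff given $u$ is at most*
$$\mathbb E\,\bar f_e\big(P^{\sigma_1}_{v_1,h}(U_1),\dots,P^{\sigma_k}_{v_k,h}(U_k)\big)+O(\eta).$$

*Proof.* Condition on $e,h,U_1,\dots,U_k$. Let $m_i$ be the largest probability that the $i$th value falls in any one bucket that is not a single point.

The monotone function $\tilde f=f_e+\sum_i\sigma_ig_i$ has range of length at most $1+k\Delta$. Its oscillation on a product of buckets is the difference between its values at two opposite corners. Write this difference as a sum of $k$ increments, changing one coordinate at a time. Fix all buckets except the $i$th. The $i$th increments for the various buckets are nonnegative, sum to at most $1+k\Delta$, and vanish for single points. By independence, the expected oscillation of $\tilde f$ is at most $(1+k\Delta)\sum_im_i$. Likewise, that of $g_i$ is at most $\Delta m_i$. So replacing $f_e$ by $\bar f_e$ loses $O(\sum_im_i)$.

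The operators $B_h^\pm$ are contractions in $L^2$. Apply Theorem 2.3 with $\kappa=\eta^2/K$, and sum over the buckets that are not single points:
$$\mathbb E\,m_i^2\le\sum_A\|\mathsf N\phi_{u,v_i,A}\|_2^2\le\beta^{\eta/2}+\eta^2=2\eta^2.\qquad\square$$

The next lemma shows that the buckets cannot sense the direction of the shift.

**Lemma 3.3.** *Replacing every $P^{\sigma_i}$ by $P^+$ changes the expectation in Lemma 3.2 by at most $k\eta$.*

*Proof.* Consider a character $\xi$ with $n\ge1$ nonzero coordinates. Let $\theta$ be the largest distance from a number $\xi_j/q$ to the integers. The operator $B_h^+$ multiplies this character by
$$\lambda_h=\prod_j\mathbb E\,e^{2\pi\mathrm i\xi_js_j/q},$$
and $B_h^-$ multiplies it by $\overline{\lambda_h}$. Bounding each phase gives $|1-\lambda_h|\le4\pi n2^h\theta$. Summing the geometric series in the coordinate that attains $\theta$ gives $|\lambda_h|\le1/(2^{h+1}\theta)$. Hence
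$$\sum_h|\lambda_h-\overline{\lambda_h}|^2\le(8\pi n)^2\sum_h\min\Big(2^h\theta,\frac1{2^h\theta}\Big)^2\le\frac83(8\pi n)^2.$$
The operator $\mathsf N$ multiplies the character by $(1-\eta)^n$, and $n(1-\eta)^n\le1/(e\eta)$. By Parseval's identity, every $\phi$ with values in $[0,1]$ therefore satisfies
$$\sum_{h=1}^L\|(B_h^+-B_h^-)\mathsf N\phi\|_2^2\le(16/\eta)^2.$$
It follows that $\mathbb E_{h,U}\|P^+_{v,h}(U)-P^-_{v,h}(U)\|_1\le16K/(\eta\sqrt L)\le\eta$. Finally, $\bar f_e$ is $1$-Lipschitz in each probability vector with respect to the $\ell_1$ norm. □

Each variable now uses the same function in all of its constraints, so we can round as in [20].

**Lemma 3.4.** *If $d$ is large enough and $\tau$ is then small enough, for every $h$ we have*
$$\mathbb E\,\bar f_e\big(P^+_{v_1,h}(U_1),\dots,P^+_{v_k,h}(U_k)\big)\le OPT_I+\eta.$$

*Proof.* Let $\chi_1,\dots,\chi_{q-1}$ be an orthonormal basis of the real mean-zero functions on $\mathbb Z_q$. Write $P^+_{v,h}(U)$ as a tuple of multilinear polynomials in the numbers $\chi_a(U(j))$, where $U(j)$ is the $j$th coordinate of $U$. Draw independent standard Gaussian vectors $\mathbf g_1,\dots,\mathbf g_R$, and substitute $\langle\iota_v\chi_a,\mathbf g_j\rangle$ for $\chi_a(U(j))$. Project the result onto the probability simplex. Sample a bucket from it, independently for each $v$, and give $v$ any value in that bucket.

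This is a random assignment of $I$. Let $\Psi_e$ be $\bar f_e$ composed with the projections. The expected payoff of $e$ is at least the Gaussian expectation of $\Psi_e$.

The Lipschitz constant of $\Psi_e$ is bounded in terms of $k$ and $K$. Truncating a polynomial to degree $d$ changes it by at most $(1-\eta)^d$ in $L^2$, for both discrete and Gaussian inputs. Choose $d$ so that truncation changes both expectations of $\Psi_e$ by at most $\eta/3$. The truncated polynomials have influences at most $\tau$, because $B_h^+\mathsf N$ does not increase any Fourier coefficient in absolute value. By Definition 2.1, the Gaussian and discrete inputs of each constraint have the same covariance. Theorem 2.4, with $\kappa=\eta/3$, completes the proof. □

**Theorem 3.5.** *Assume the UGC. For all $k,\Delta$ and $\varepsilon>0$ there is $q_0$ with the following property. Suppose that an instance $I$ has a $q$-system of value $c$, with $q\ge q_0$ and $c>OPT_I+2\varepsilon$. Then it is NP-hard to distinguish optimum at least $c-\varepsilon$ from optimum at most $OPT_I+\varepsilon$, on instances that use only the domains and payoffs of $I$.*

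*Proof.* Take $\eta$ to be a sufficiently small multiple of $\varepsilon$. Then choose $d$, $\tau$ and $\zeta\le\eta$, in this order. Completeness is (3). If the game has value at most $\zeta$, Lemmas 3.1–3.4 show that every assignment of $I'$ has value at most $OPT_I+O(\eta)$. □

### 3.1 Approximation Thresholds

**Corollary 3.6.** *Assume the UGC. Let $\Lambda$ be a language of $\Delta$-semimonotone payoffs of arity $k$, and let $c>s+2\varepsilon$. At least one of the following holds.*

1. *Instances of $\Lambda$ with optimum at least $c$ can be distinguished from those with optimum at most $s$ in polynomial time.*
2. *For some finite subset of $\Lambda$, it is NP-hard to distinguish optimum at least $c-\varepsilon$ from optimum at most $s+\varepsilon$.*

*Proof.* Run the algorithm of Lemma 2.2 with a large constant $q$, and accept if the value is at least $c-\varepsilon/2$. Every instance with optimum at least $c$ is accepted. If even one instance with optimum at most $s$ is accepted, apply Theorem 3.5 to it with $\varepsilon/2$. □

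Some hypothesis on the payoffs is needed here. A single unary payoff given by a circuit can encode SAT, while every finite set of unary payoffs is trivial.

Now let $\Lambda$ be a language of monotone $0/1$ constraints, at least one of which is satisfiable. Let $\rho_q$ be the supremum of $c/OPT_I$ over all instances $I$ of $\Lambda$ and all their $q$-systems of value $c\ge2^{-k-1}$. Define
$$\rho(\Lambda)=\limsup_{q\to\infty}\rho_q.$$
Choosing $a_v(0)$ or $a_v(q-1)$ at random shows that $OPT_I\ge2^{-k}c$. In particular, $\rho(\Lambda)\le2^k$.

A *table* of a payoff $f$ is a function $(j_1,\dots,j_k)\mapsto f(a_1(j_1),\dots,a_k(j_k))$ on some $\mathbb Z_q^k$, where each $a_i$ is nondecreasing. Let $\Lambda^*$ be the language of all tables of members of $\Lambda$. We say that $\Lambda$ is *closed under order-preserving relabeling* if $\Lambda^*\subseteq\Lambda$.

**Theorem 3.7.** *Let $\Lambda$ be a language of monotone $0/1$ constraints of arity $k$, and let $\varepsilon>0$.*

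1. *The optimum can be estimated within a factor $\rho(\Lambda)+\varepsilon$ in polynomial time.*
2. *Assuming the UGC, it is NP-hard to estimate it within any fixed factor smaller than $\rho(\Lambda)$.*
3. *A $(\rho(\Lambda^*)+\varepsilon)$-approximate assignment can be found in randomized polynomial time. If $\Lambda^*\subseteq\Lambda$, this ratio is at most $\rho(\Lambda)+\varepsilon$.*

*Proof.* Delete the constraints that fail at the most favorable corner of the grid, and renormalize. Then $OPT_I\ge2^{-k}$. For large $q$, Lemma 2.2 returns a value between $OPT_I-9k/q$ and $\rho_qOPT_I$. This proves part 1.

For part 2, apply Theorem 3.5 to systems whose ratios approach $\rho(\Lambda)$ as $q\to\infty$. Their instances have $OPT_I\ge2^{-2k-1}$, so the additive errors can be made negligible.

We prove part 3 in Appendix A. □

**Remark 3.8.** In part 3 one cannot replace $\Lambda^*$ by $\Lambda$ in general, unless NP $\subseteq$ BPP. Give each variable of each satisfiable 3CNF formula its own two-point domain, and let $\Lambda$ consist of the clauses of these formulas. Every instance of $\Lambda$ is satisfiable, but finding a nearly satisfying assignment is NP-hard [11]. See [7] for related separations.

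### 3.2 Constraints of Large Arity

We now consider the language of all monotone $0/1$ constraints of arity $k$. In this section, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

The algorithm combines two roundings. The first mixes extreme values with samples from the relaxation, as in [14]. The second is a variant of the Gaussian rounding of [5].

**Theorem 3.9.** *For every fixed $k$, there is a randomized polynomial time $O(2^k/k^{1/3})$-approximation algorithm for monotone $0/1$ constraints of arity $k$.*

*Proof.* As above, assume $OPT_I\ge2^{-k}$. Compute a $q$-system of value at least $OPT_I/2$, with $q\ge5k$. Let $\phi(j)=(2j+1)/q-1$. This function has mean zero and $|\phi|\le1$. Fix a constraint $e$ with $c_e>0$, and put
$$\lambda=\frac1k\,\mathbb E\Big(\sum_i\sigma_i\phi(U_i)\Big)^2.$$

*First rounding.* Let $m=k^{-2/3}/2$. Independently for each $v$, let $Y_v$ be $0$ or $1$ with probability $(1-m)/2$ each, and uniform in $[0,1]$ otherwise. Give $v$ the label $a_v(\min(\lfloor qY_v\rfloor,q-1))$.

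For the analysis, let $W_i$ be uniform in $[j/q,(j+1)/q)$, where $j=U_i+2\sigma_i \bmod q$. When $\sigma_i=-1$, reflect both $W_i$ and $Y_{v_i}$ by $t\mapsto1-t$. Then each $W_i$ is uniform in $[0,1]$, and
$$2W_i-1\le\sigma_i\phi(U_i)+5/q.$$
Let $\mathcal B$ be the set of $z\in(0,1)^k$ whose labels satisfy $e$ and for which $\sum_i(2z_i-1)\le k^{2/3}+1$. By Chebyshev's inequality,
$$p:=\Pr[W\in\mathcal B]\ge c_e-\lambda k^{-1/3}.$$

The rounding satisfies $e$ whenever $Y\ge z$ coordinatewise for some $z\in\mathcal B$. Since $\ln(1-t)\ge-t-t^2$ for $|t|\le1/2$, every $z\in\mathcal B$ has
$$\psi(z):=\Pr[Y\ge z]=2^{-k}\prod_i\big(1-m(2z_i-1)\big)\ge2^{-k}e^{-5/4}\ge2^{-k}/4.$$
Comparing the factors one by one gives
$$\Pr[Y\ge z,\ Y\ge z']\le\psi(z)\exp\Big(-m\sum_i(z_i'-z_i)_+\Big).$$
Exchange $z$ and $z'$ and take the geometric mean of the two bounds:
$$\Pr[Y\ge z,\ Y\ge z']\le\sqrt{\psi(z)\psi(z')}\;e^{-m\|z-z'\|_1/2}.$$
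By convexity, and since each $W_i$ is uniform, every $z$ satisfies
$$\mathbb E\,e^{-m\|z-W\|_1/2}\le\frac1k\sum_i\mathbb E\,e^{-mk|z_i-W_i|/2}\le\frac4{mk}.$$

Now let $H(Y)=\mathbb E_W\big[\mathbf 1\{W\in\mathcal B,\ Y\ge W\}/\sqrt{\psi(W)}\big]$. We have $\mathbb EH\ge p\sqrt{2^{-k}/4}$ and $\mathbb EH^2\le4p/(mk)$. By the Cauchy–Schwarz inequality, $e$ is satisfied with probability at least
$$\Pr[H>0]\ge\frac{pmk}{16}\,2^{-k}\ge\frac{k^{1/3}c_e-\lambda}{32}\,2^{-k}.\tag{4}$$

*Second rounding.* Draw a standard Gaussian vector $\mathbf g$, and let $\Phi$ be the normal distribution function. Independently for each $v$, choose $a_v(q-1)$ with probability $\Phi(\langle\iota_v\phi,\mathbf g\rangle/\sqrt k)$, and $a_v(0)$ otherwise.

Put $\mathbf u_i=\sigma_i\iota_{v_i}\phi/\sqrt k$ and $\mathbf u=\sum_i\mathbf u_i$. Then $\|\mathbf u\|^2=\lambda$ and $\sum_i\|\mathbf u_i\|^2\le1$. Since $c_e>0$, the constraint is satisfied with probability at least $\mathbb E\prod_i\Phi(\langle\mathbf u_i,\mathbf g\rangle)$. As $(\ln\Phi)''\ge-1$, we have
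$$\ln(2\Phi(t))\ge\sqrt{2/\pi}\,t-t^2/2.$$
Translate $\mathbf g$ by a vector $\theta$ and apply Jensen's inequality. The probability is at least
$$2^{-k}\exp\Big(\sqrt{2/\pi}\,\langle\mathbf u,\theta\rangle-\frac{1+\|\theta\|^2}2-\frac{\|\theta\|^2}2\Big).$$
For $\theta=\mathbf u/\sqrt{2\pi}$ this equals $2^{-k}e^{\lambda/(2\pi)-1/2}$, which is at least $2^{-k}\lambda/32$.

Together with (4), this shows that a random one of the two roundings satisfies $e$ with probability at least $k^{1/3}2^{-k}c_e/64$. □

For the lower bound we construct a $q$-system with a large gap. As in [2, 3], its local distributions have the same pairwise marginals as a mixture of product distributions.

**Theorem 3.10.** *Assume the UGC. For all sufficiently large $k$, it is NP-hard to approximate monotone $0/1$ constraints of arity $k$ within a factor $\Omega\big(2^k/(k^{1/3}\log^{2/3}k)\big)$.*

*Proof.* We may assume that $k$ is even. Let half of the signs be negative and half positive. Choose a prime $p=\Theta((k/\ln k)^{1/3})$, and let $r=\lceil k/p^2\rceil$. Then $r$ and $p\ln k$ are both $\Theta(k^{1/3}\ln^{2/3}k)$.

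Identify the $k$ positions with distinct points of an $\mathbb F_p$-vector space of size at most $pk$. Let $S$ be the set of positions where a uniformly random affine function vanishes. The events $i\in S$ are pairwise independent and have probability $1/p$. There are at most $p^2k\le k^2$ possible sets $S$. Call such a set *large* if it contains at least $k/(4p)$ positions of each sign. By Chebyshev's inequality, $S$ is large with probability at least $1-16p/k\ge1/2$.

*The instance.* Let $q$ be a large multiple of $4pr$. Split $\mathbb Z_q$ into consecutive intervals $\mathrm{Lo},J_1,\dots,J_r,\mathrm{Hi}$, where $|\mathrm{Lo}|=|\mathrm{Hi}|=q(1+1/p)/4$ and the $J_a$ have equal sizes. Let $\mathrm{Mid}=\bigcup_aJ_a$. The monotone constraint $C_a$ holds if there are $t\in J_a$ and a large set $S$ such that:

- $x_i\le t$ at all negative positions, and $x_i>t$ at all positive positions;
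- $x_i\in\mathrm{Lo}$ at the negative positions in $S$, and $x_i\in\mathrm{Hi}$ at the positive positions in $S$.

The instance has $n$ variables. It applies every $C_a$ to every ordered $k$-tuple of distinct variables, with equal weights.

*The optimum.* Fix an assignment, and let $\nu$ be its distribution of values. Up to an error $k^2/n$, we may treat $x_1,\dots,x_k$ as independent samples from $\nu$. Write $m=\nu(\mathrm{Mid})$. Let $E_t$ be the first of the two conditions above, and let $F=\nu(\{0,\dots,t\})$.

If $C_a$ holds, then it holds with $t=\min J_a$, or with $t\in J_a$ equal to the value at some negative position $i$. We have
$$\Pr[E_t]\le2^{-k},\qquad\Pr[E_t,\ x_i=t]=\nu(t)F^{k/2-1}(1-F)^{k/2}\le4\nu(t)2^{-k}.$$
Conditioned on either event, the coordinates remain independent. A negative coordinate avoids $\mathrm{Mid}$ with probability at most $1-m_1$, where $m_1=\nu(\mathrm{Mid}\cap[0,t])$. A positive one avoids it with probability at most $1-(m-m_1)$. So a given large set avoids $\mathrm{Mid}$ with probability at most $e^{-mk/(4p)}$. A union bound, averaged over $a$, now bounds the value by
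$$2^{-k}\Big(1+\frac{2km}r\Big)\min\big(1,\,k^2e^{-mk/(4p)}\big)\le2^{-k}\Big(1+\frac{16p\ln k}r\Big).$$
Thus $OPT_I=O(2^{-k})$ for large $n$.

*The $q$-system.* Let $a_v(j)=j$. Consider the following random assignment. Toss a fair coin. On heads, all variables are independent and uniform in $\mathrm{Lo}\cup\mathrm{Hi}$. On tails, draw a uniform $t\in\mathrm{Mid}$. Each variable then independently equals $t$ with probability $1-1/p$, and is otherwise uniform in $\mathrm{Lo}\cup\mathrm{Hi}$. Every $x_v$ is uniform in $\mathbb Z_q$. Let $\iota_v\phi$ be the random variable $\phi(x_v)$.

We define a local distribution for $C_a$ with the same pairwise marginals. To give position $i$ the *side* $\omega_i\in\{\pm1\}$ means to draw its value uniformly and independently from $\mathrm{Hi}$ if $\sigma_i\omega_i=1$, and from $\mathrm{Lo}$ otherwise. Toss a fair coin.

- On tails, draw $t$ and $S$ independently. Positions outside $S$ get the value $t$. If $t\notin J_a$, the positions in $S$ get independent uniform sides. If $t\in J_a$, they all get the same uniform side.
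- On heads, every position gets a side. With probability $(k-1)/(p^2r)\le1$, the sides form a uniform vector with sum zero. Otherwise they are independent and uniform.

Membership in $S$ is pairwise independent, and each side is unbiased. So the pairwise marginals agree wherever one of the two values is in $\mathrm{Mid}$. On the event that both values are outside $\mathrm{Mid}$, the sides are unbiased, and their correlation cancels:
$$\mathbb E\big[\omega_i\omega_j\,\mathbf 1\{U_i,U_j\notin\mathrm{Mid}\}\big]=\frac12\cdot\frac1{p^2r}-\frac12\cdot\frac{k-1}{p^2r}\cdot\frac1{k-1}=0.$$
Hence the marginals agree there too, and we have a $q$-system.

With probability at least $1/(8r)$, the coin shows tails, $t\in J_a$, the set $S$ is large, and the common side is $+1$. The shifted values then satisfy $C_a$, unless one of them wraps around. So the system has value at least $1/(8r)-2k/q$. Apply Theorem 3.5 with $\varepsilon=2^{-k}$ and $q$ sufficiently large. The resulting gap is $\Omega(2^k/r)$. □

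## References

[1] E. Amaldi and V. Kann. The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theoretical Computer Science*, 147, 1995.

[2] P. Austrin and J. Håstad. On the usefulness of predicates. *ACM Transactions on Computation Theory*, 5, 2013.

[3] P. Austrin and E. Mossel. Approximation resistant predicates from pairwise independence. *Computational Complexity*, 18, 2009.

[4] S. O. Chan. Approximation resistance from pairwise-independent subgroups. *J. ACM*, 63, 2016.

[5] M. Charikar, K. Makarychev, and Y. Makarychev. Near-optimal algorithms for maximum constraint satisfaction problems. *ACM Transactions on Algorithms*, 5, 2009.

[6] V. Chatziafratis and K. Makarychev. Triplet reconstruction and all other phylogenetic CSPs are approximation resistant. In *FOCS*, 2023.

[7] U. Feige and S. Jozeph. Separation between estimation and approximation. In *ITCS*, 2015.

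[8] F. Grandoni, T. Kociumaka, and M. Włodarczyk. An LP-rounding $2\sqrt2$ approximation for restricted maximum acyclic subgraph. arXiv:1405.0456, 2014.

[9] V. Guruswami, J. Håstad, R. Manokaran, P. Raghavendra, and M. Charikar. Beating the random ordering is hard: Every ordering CSP is approximation resistant. *SIAM J. Computing*, 40, 2011.

[10] V. Guruswami, R. Manokaran, and P. Raghavendra. Beating the random ordering is hard: Inapproximability of maximum acyclic subgraph. In *FOCS*, 2008.

[11] J. Håstad. Some optimal inapproximability results. *J. ACM*, 48, 2001.

[12] M. Isaksson and E. Mossel. Maximally stable Gaussian partitions with discrete applications. *Israel J. Mathematics*, 189, 2012.

[13] S. K. Jakobsen. A numbers-on-foreheads game. arXiv:1502.02849, 2015.

[14] S. Kenkre, V. Pandit, M. Purohit, and R. Saket. On the approximability of digraph ordering. arXiv:1507.00662, 2015.

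[15] R. Khandekar, T. Kimbrel, K. Makarychev, and M. Sviridenko. On hardness of pricing items for single-minded bidders. In *APPROX*, 2009.

[16] S. Khot. On the power of unique 2-prover 1-round games. In *STOC*, 2002.

[17] E. Lee. Hardness of graph pricing through generalized Max-Dicut. In *STOC*, 2015.

[18] E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics*, 171, 2010.

[19] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

[20] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In *STOC*, 2008.

[21] P. Raghavendra and D. Steurer. How to round any CSP. In *FOCS*, 2009.

[22] O. Kallenberg. *Probabilistic Symmetries and Invariance Principles*. Springer, 2005.

## A Proof of Theorem 3.7, part 3

We use the variable folding method of Raghavendra and Steurer [21]. Assume $OPT_I\ge2^{-k}$, and let $\eta$ be small in terms of $k$ and $\varepsilon$. Choose $q$ so that $\rho_q\le\rho(\Lambda^*)+\eta$ for the language $\Lambda^*$, and compute a $q$-system of value at least $OPT_I-\eta$. Replace each payoff by its table on the labels $a_v$. All domains are now $\mathbb Z_q$.

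Associate with $v$ the orthonormal frame $(\iota_v\chi_a)_{a<q}$, with $\chi_a$ as in Lemma 3.4. Let $\kappa>0$ be a small constant, fixed below. Apply a random Gaussian projection into $\mathbb R^N$. We choose the constant $N$ so that any given inner product of unit vectors changes by more than $\kappa$ with probability at most $\eta/(kq)^2$. Also give each variable a random color out of $\lceil k^2/\eta\rceil$.

Discard a constraint if two of its variables share a color, or if some inner product among its vectors changes by more than $\kappa$. The expected discarded weight is at most $2\eta$. Repeat until it is at most $4\eta$.

For a variable in a surviving constraint, Gram–Schmidt orthonormalization moves the projected frame by $O_q(\kappa)$. Round the result to a fixed finite $\kappa$-net of orthonormal frames in $\mathbb R^N$, and call the new frame $(\mathbf f_{v,a})_a$. Merge variables that have the same frame and the same color. This gives an instance $I_0$ of $\Lambda^*$ with a constant number of variables. The variables within each constraint are still distinct.

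We claim that $I_0$ has a good $q$-system, with the identity labels. For a surviving constraint let
$$\delta_{ijab}=\langle\mathbf f_{v_i,a},\mathbf f_{v_j,b}\rangle-\mathbb E_{\mu_e}\chi_a(U_i)\chi_b(U_j)=O_q(\kappa).$$
Regard $\mu_e$ as a density with respect to the uniform measure, and define
$$\mu_e'=(1-\eta)\Big(\mu_e+\sum_{i<j}\sum_{a,b}\delta_{ijab}\,\chi_a(U_i)\chi_b(U_j)\Big)+\eta.$$
Choose $\kappa$ so that the double sum is at most $\eta$ in absolute value. Then $\mu_e'\ge(1-\eta)\mu_e$, and $\mu'_e$ is a density with uniform marginals. Its second moments are $(1-\eta)\langle\mathbf f_{v_i,a},\mathbf f_{v_j,b}\rangle$. They are realized by the vectors $\sqrt{1-\eta}\,\mathbf f_{v,a}\oplus\sqrt\eta\,\mathbf e_{v,a}$, where the $\mathbf e_{v,a}$ are new orthonormal vectors, one for each merged variable and each $a$.

This system has value at least $OPT_I-6\eta\ge2^{-k-1}$. Therefore
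$$OPT_{I_0}\ge\frac{OPT_I-6\eta}{\rho(\Lambda^*)+\eta}.$$
Solve $I_0$ by exhaustive search. Give each original variable $v$ the label $a_v(j)$, where $j$ is the value of its merged variable. The resulting assignment has value at least $(1-4\eta)OPT_{I_0}$. □

## B Restricted Maximum Acyclic Subgraph

A *staircase* is a monotone $0/1$ constraint on two variables with signs $(-1,+1)$. Let $\rho^*$ be the threshold $\rho(\Lambda)$ for the language of all staircases on the domains $\mathbb Z_d$, $d\ge1$.

**Theorem B.1.** *Consider the following weighted maximization problems: RMAS; satisfying inequalities $x_v-x_u\ge d_e$ with each variable confined to a given closed interval; and satisfying arbitrary staircase constraints. For every $\varepsilon>0$, each has a randomized polynomial time $(\rho^*+\varepsilon)$-approximation. Assuming the UGC, each is NP-hard to approximate within $\rho^*-\varepsilon$. Moreover, $2\le\rho^*\le2.339$.*

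Every staircase describes how two disjoint sets of positions interleave. The difficulty is to realize all staircases of an instance on one line, without revealing anything through the positions. We use the following theorem of Jakobsen [13, Corollary 17]. For all $M$ and $\zeta>0$, there is a finitely supported random sequence of integers $X_1<\dots<X_M$ in which any two subsequences of the same length are within $\zeta$ in total variation distance. The argument below is a finite form of the fact that contractable random arrays extend to exchangeable ones [22].

**Lemma B.2.** *For fixed $d$ and $\varepsilon>0$, a staircase instance $I$ over $\mathbb Z_d$ can be transformed in polynomial time into an RMAS instance with optimum at least $OPT_I$. Even if every position set is enlarged to the real interval that it spans, the new optimum is at most $OPT_I+\varepsilon$.*

*Proof.* We first refine the domain. Let $m$ be a large constant and $D=(d-1)m+1$. Replace each constraint $C$ by the $m^2$ equally weighted constraints
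$$\big(\lfloor(x+s)/m\rfloor,\lfloor(y+t)/m\rfloor\big)\in C,\qquad 0\le s,t<m,$$
over $\mathbb Z_D$. The optimum does not change. In one direction, multiply the values by $m$. In the other, round each variable with an independent random offset. For a refined constraint $C$, put
$$C^+=\{(x,y):(x,\min(y+1,D-1))\in C\}.$$
Replacing every $C$ by $C^+$ raises the optimum by at most $1/m$.

For each refined $C$, there is a partition of $[2D]$ into two sets $A_C$ and $B_C$ of size $D$ with the following property: $(i,j)\in C$ exactly when the element of rank $i$ in $A_C$ precedes the element of rank $j$ in $B_C$. Indeed, the sets $\{i:(i,j)\in C\}$ are initial segments that grow with $j$.

Take Jakobsen's sequence, with constants $M$ and $\zeta$ to be chosen, and write $X_A=\{X_i:i\in A\}$. Create a vertex $(v,S)$ with position set $S$ for every variable $v$ and every set $S$ of $D$ possible values of the sequence. For a constraint $C$ on $(u,v)$, distribute its weight over the random arc
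$$(u,X_{A_C})\to(v,X_{B_C}).$$
Given an assignment $x$ of the refined instance, place $(v,S)$ at the element of rank $x_v$ in $S$. This achieves the same value.

Conversely, fix real positions in the spanned intervals. Let $F_v(S)$ be the rank of the largest element of $S$ that does not exceed the position of $(v,S)$. For a constraint $C$ on $(u,v)$ and disjoint sets $A,B\subseteq[M]$ of size $D$, define
$$p(A,B)=\Pr\big[(F_u(X_A),F_v(X_B))\in C^+\big].$$
The arc of $C$ points forward with probability at most $p(A_C,B_C)$. Up to an error $\zeta$, the number $p(A,B)$ depends only on the pattern in which $A$ and $B$ interleave. We show that it hardly depends on the pattern either.

Consider two patterns that differ by exchanging an element of $A$ with an adjacent element of $B$. Let $\alpha$ and $\alpha'$ be their values when realized in $[2D]$. Assume $M\ge2D+2n$, and reserve $2n$ consecutive indices for the exchanged elements. Let $A_i$ use the $2i$th of them and $B_j$ the $(2j-1)$st, keeping all other elements fixed. Name the patterns so that $p(A_i,B_j)$ is within $\zeta$ of $\alpha$ for $i<j$, and within $\zeta$ of $\alpha'$ for $i>j$.

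We can write $p(A_i,B_j)=\langle\phi_i,\psi_j\rangle$ in $L^2(X;\mathbb R^D)$, where
$$\phi_i=\big(\mathbf 1\{F_u(X_{A_i})=x\}\big)_x,\qquad\psi_j=\big(\mathbf 1\{(x,F_v(X_{B_j}))\in C^+\}\big)_x.$$
These vectors have norms at most $1$ and $\sqrt D$. Hilbert's inequality gives
$$\Big|\sum_{i\ne j}\frac{\langle\phi_i,\psi_j\rangle}{j-i}\Big|\le\pi n\sqrt D.$$
On the other hand, $\sum_{i<j}1/(j-i)\ge n(\ln n-1)$. Hence
$$|\alpha-\alpha'|\le2\zeta+\frac{\pi\sqrt D}{\ln n-1}.$$
Any two patterns are joined by at most $D^2$ exchanges. So, for large $n$ and small $\zeta$, all the numbers $p(A,B)$ lie within $\varepsilon/3$ of each other.

Finally, choose independent uniform sets $A_v\subseteq[M]$ of size $D$, and set $x_v=F_v(X_{A_v})$. Two such sets intersect with probability at most $D^2/M$. So this random assignment satisfies each $C^+$ with probability at least $p(A_C,B_C)-\varepsilon/3-D^2/M$. The weight of the forward arcs is therefore at most
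$$OPT_I+1/m+\varepsilon/3+D^2/M,$$
which is at most $OPT_I+\varepsilon$ for large $m$ and $M$. □

*Proof of Theorem B.1.* In all three problems, every table is a staircase. So Theorem 3.7 gives the algorithm, and it gives hardness for staircases over finitely many finite domains. We may make these domains equal by duplicating top labels. Lemma B.2 transfers the hardness to RMAS, and also to the inequalities $x_v-x_u\ge1$ over intervals.

The example after Definition 2.1 shows that $\rho^*\ge2$.

For the upper bound, consider a $q$-system and the table of a constraint $e$. If the pair $(x_0,y_0)$ violates the table, then every satisfying pair has $x<x_0$ or $y>y_0$. The marginals are uniform, so $y_0-x_0\le q(1-c_e)$. Now choose numbers $Y_v\in[0,1]$ and use the indices $\min(\lfloor qY_v\rfloor,q-1)$. The constraint holds whenever $Y_v-Y_u>1-c$, where $c=c_e-1/q$. Assume that $c>0$.

With probability $0.96$, draw all the $Y_v$ independently as in [14]: each is $0$ or $1$ with probability $1/4$, and is uniform otherwise. This succeeds with probability at least $1/16+c/4+c^2/8$. With probability $0.04$, draw them independently and uniformly from $\{0,1/2,1\}$. This succeeds with probability at least $1/9$, and at least $1/3$ when $c>1/2$.

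For $c\le1/2$, the overall success probability divided by $c$ is at least
$$\frac{0.0644}c+0.24+0.12c\ge0.428.$$
For $c>1/2$, it is at least
$$\frac{0.07333}c+0.24+0.12c\ge0.4276.$$
Letting $q\to\infty$ gives $\rho^*\le1/0.4276<2.339$. □

We do not know whether $\rho^*$ is strictly greater than $2$.
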